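\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\err}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\GH}{GH}

\title{The optimal error of log-determinant approximation\\ for every spectral decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the regularized log-determinant of a symmetric positive semidefinite matrix can be estimated from $q$ matrix-vector products, when its eigenvalues are bounded by a sequence $\lambda_1\ge\dots\ge\lambda_n$. The sequence is arbitrary, apart from the condition $0<\lambda_q\le q^2$, which says that the budget can pay for one preconditioned Lanczos run. The optimal error is given by a weighted polynomial approximation problem, and the formula is exact up to powers of $\log n$ in the budget. It is attained by a single algorithm that does not know the sequence and combines a Nystr\"om preconditioner with probe vectors of several Krylov depths. The matching lower bound holds for all adaptive randomized algorithms and does not require the matrix to be much larger than the budget. For slowly decaying spectra, the optimal error can be polynomially smaller than that of any division of the budget between a preconditioner and Lanczos runs of the usual length.
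\end{abstract}

\section{Introduction}
Let $A\in\RR^{n\times n}$ be symmetric positive semidefinite (SPSD) and accessible only through matrix-vector products (matvecs). We consider the estimation of
\[
\log\det(A+I)=\trace f(A),\qquad f(x):=\log(1+x),
\]
the expensive term in the likelihood of a Gaussian process. A standard approach~\cite{CT,Wenger} starts from the Nystr\"om approximation $\widehat A=A\Omega(\Omega^TA\Omega)^\dagger\Omega^TA$ associated with a sketch $\Omega\in\RR^{n\times\ell}$. With $\widehat P:=\widehat A+I$, one has
\begin{equation}\label{eq:split}
\log\det(A+I)=\log\det\widehat P+\trace f(R),\qquad R:=\widehat P^{-1/2}(A-\widehat A)\widehat P^{-1/2}.
\end{equation}
The first term is cheap, and a matvec with $R$ costs one matvec with $A$. For a function $g$ and independent standard Gaussian probe vectors $w_i$, let
\[
\GH(g,k):=\frac1k\sum_{i=1}^k w_i^Tg(R)w_i
\]
be the Girard--Hutchinson estimator. It has mean $\trace g(R)$ and variance $\frac2k\|g(R)\|_F^2$. Preconditioned stochastic Lanczos quadrature is the approximation
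\begin{equation}\label{eq:pslq}\tag{P-SLQ}
\log\det(A+I)\approx\log\det\widehat P+\GH(f,k),
\end{equation}
where each quadratic form is evaluated by the Lanczos method. The usual error bounds prescribe $\sqrt{1+\|R\|_2}$ steps per probe, times a logarithm~\cite{UCS}.

Cortinovis and Toni~\cite{CT} asked how a fixed budget should be divided between the rank $\ell$ and the number of probes $k$. They found that $k=1$ works well unless the eigenvalues decay slowly, and they gave a heuristic test for switching to more probes. Behind their question lies a more basic one. \emph{Given the decay of the eigenvalues and the budget, what is the smallest error that any method can achieve, and can it be achieved without knowing the decay?}

\subsection{Contributions}
A \emph{decay profile} is a sequence $\lambda=(\lambda_1\ge\dots\ge\lambda_n\ge0)$, with $n\ge2$. It defines a class of matrices and a counting function,
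\[
\cA(\lambda):=\{A\in\RR^{n\times n}\text{ SPSD}:\ \lambda_i(A)\le\lambda_i\text{ for all }i\},\qquad N(x):=\#\{i:\lambda_i\ge x\}.
\]
Let $J:=\lceil C_0\log n\rceil$, where $C_0$ is a sufficiently large absolute constant. For a budget $q\in\{1,\dots,n\}$, set $\kappa:=\lambda_q$ and
\[
\omega_*:=\sup_{0\le x\le\kappa}\sqrt{N(x)}\,f(x),\qquad
\omega(\tau):=\min_{\deg p<J}\ \sup_{0\le x\le\tau}\sqrt{N(x)}\,|f(x)-p(x)|.
\]
The quantity that answers the question is
\begin{equation}\label{eq:opt}\tag{optimal error}
\err=\err(q,\lambda):=\frac1{\sqrt q}\max\Big\{\omega_*,\ \sup_{1\le\tau\le\kappa}\Big(\frac\kappa\tau\Big)^{1/4}\omega(\tau)\Big\},
\end{equation}
where the second term is omitted if $\kappa<1$.

\begin{theorem}\label{th:main}
Let $\lambda$ be any decay profile and let $q$ satisfy $0<\lambda_q\le q^2$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg}, which is given $q$ but not $\lambda$, uses $O(J^6q)$ matvecs. For every $A\in\cA(\lambda)$, it estimates $\log\det(A+I)$ to within $\err(q,\lambda)$ with probability at least $0.9$.
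\item[(b)] Let $1\le m\le q/J^{15}$. No adaptive randomized algorithm with $m$ matvecs, even one designed for $\lambda$, estimates $\log\det(A+I)$ to within $\err(q,\lambda)$ with probability at least $2/3$ for every $A\in\cA(\lambda)$.
\end{itemize}
\end{theorem}

In particular, one may take $\lambda$ to be the spectrum of the input. Up to logarithmic factors in the budget, Algorithm~\ref{alg} then matches the best guarantee available to a method that is given these eigenvalues as upper bounds.

The formula can be read as follows. Preconditioning reduces the norm of the matrix to about $\kappa$. Resolving the spectrum at scale $\tau$ then takes $\sqrt{\kappa/\tau}$ matvecs per probe, so the budget pays for $q\sqrt{\tau/\kappa}$ such probes. The part of $f$ that shorter runs cannot see has size $\omega(\tau)$.

\subsection{Relation with existing literature}
Upper bounds that depend on the spectral decay are known for~\eqref{eq:pslq}~\cite{CT,Wenger} and for other combinations of low-rank approximation and trace estimation~\cite{CH,MAS,Hutchpp,PK}. Nystr\"om preconditioning is analyzed in~\cite{FTU}. The use of many probes of low degree together with few probes of high degree is due to Hallman and Troester~\cite{HT}, whose levels are sections of one Chebyshev expansion. Our levels are instead fitted to the matrix.

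Lower bounds for estimating $\trace A$ appear in~\cite{Hutchpp,WWZ}. They concern the number of probes, and the easy Lemma~\ref{lem:easy} below is of this type. The closest results to Theorem~\ref{th:main}(b) are those of Chewi et al.~\cite{Chewi} and of Derezi\'nski, Epperly and Meyer~\cite[Theorem 2.4]{DEM}. The latter show that $\trace g(A)$ requires $\Omega(t)$ matvecs if $g$ is not approximable in degree $t$, provided $n\gtrsim t^6$. This accounts for the depth of one probe. Their instances also need far more large eigenvalues than the number of matvecs, which a decay profile need not allow. Our bound accounts for depth and number of probes together, and it needs only $O(q)$ eigenvalues of order $\kappa$.

From~\cite{Chewi} we take the reduction to Gram matrices and the use of spectra with matching moments. Conditioning a Wishart matrix on adaptive queries through a Schur complement is due to Braverman et al.~\cite{BHSW}, and determinants were used to measure the progress of an eigensolver in~\cite{SER}. We apply these ideas to the matrix Kummer distribution~\cite{NC}, with the help of a correlation inequality~\cite{KR} and a loop equation~\cite{Joh}.

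\subsection{Outline}
Section~\ref{sec:compare} evaluates~\eqref{eq:opt} on examples and compares it with~\eqref{eq:pslq}. Section~\ref{sec:upper} describes the algorithm and proves Theorem~\ref{th:main}(a). Section~\ref{sec:lower} proves Theorem~\ref{th:main}(b).

Arithmetic is exact and only matvecs are counted. The letter $C$ denotes absolute constants that do not depend on $C_0$. A quantity is \emph{negligible}, written $\mathrm{negl}$, if its modulus is at most $n^C2^{-J/2}$. The choice of $C_0$ makes it smaller than any power of $1/n$ that we need. The nuclear norm is $\|\cdot\|_*$. We will use that $\omega$ is nondecreasing, that $\omega(\tau)\le\omega_*$ for $\tau\le\kappa$, and that
\begin{equation}\label{eq:basic}
N(x)\ge q\ \text{ on }[0,\kappa],\qquad \err\ge\omega_*/\sqrt q\ge f(\kappa).
\end{equation}

\section{Comparison with the one-sample and mixed strategies}\label{sec:compare}
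Suppose that $A$ has eigenvalues $\lambda$ and that $\ell<q$. Since $\widehat P$ is the identity on a subspace of codimension $\ell$, we have $\lambda_i(R)\ge\lambda_{i+\ell}$. Hence, with exact quadratic forms, the mean squared error of~\eqref{eq:pslq} is at least
\begin{equation}\label{eq:pslqerr}
\frac2k\sum_{i>q}f(\lambda_i)^2 .
\end{equation}
If each probe is charged the usual number of Lanczos steps, a budget of $q$ allows $k\le q/\sqrt{1+\kappa}$. We compare this with $\err^2$ for two families. In this section $n$ is large, $\kappa\le q^2$, and $\asymp$ denotes equality up to powers of $\log n$.

\begin{proposition}\label{prop:examples}
Put $F:=n\lambda_n^2$.
\begin{itemize}
\item[(i)] (Algebraic decay.) Let $\lambda_i=(M/i)^s$, with $s>0$ fixed and $2q\le M\le n$. Then $\err^2\asymp(\sqrt\kappa\,M+F)/q$.
\item[(ii)] (Noise floor.) Let $\lambda_i=\kappa$ for $i\le r$ and $\lambda_i=\eta\le1$ for $i>r$. Assume $r\ge\max\{2q,n\eta^4\}$ and $\tau_0:=\sqrt{F/r}\in[J^4,\kappa]$. Then $\err^2\asymp\sqrt\kappa\,r^{1/4}F^{3/4}/q$.
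\end{itemize}
\end{proposition}
\begin{proof}
We use Markov's inequality: $\max|p'|\le(2J^2/\tau)\max|p|$ on $[0,\tau]$ if $\deg p<J$.

(i) We have $\omega_*^2=\max_{i\ge q}if(\lambda_i)^2\asymp M+F$ and $N(x)\le Mx^{-1/s}$. The Taylor polynomial $p$ of $f$ of degree $j=\lfloor1/(2s)\rfloor$ satisfies $|f-p|\le x^{j+1}$ for $x\le1$ and $|f-p|\le f+jx^j$ for $x\ge1$. So $\omega(\tau)\le\sqrt M(1+j+f(\kappa))$, which gives the upper estimate. If $\kappa<J^3$, the lower estimate follows from the term $\omega_*$. Otherwise, note that no $p$ of degree less than $J$ is within $1/10$ of $f$ on $[0,J^3]$, because $p(1)-p(0)\ge0.49$ would contradict Markov's inequality. Thus $\omega(J^3)^2\ge N(J^3)/100\asymp M$.

(ii) Here $\omega_*^2\asymp F$, and the choices $p=0$ and $p=x$ give $\omega(\tau)\le\min\{\omega_*,\sqrt r\,\tau\}$. This yields the upper estimate $\sqrt{\kappa/\tau_0}\,F/q$. If $\omega(\tau_0)<\sqrt F/8$, the best polynomial satisfies $p(\eta)-p(0)\ge\eta/4$, and so $\max_{[0,\tau_0]}|p|\ge\tau_0/(8J^2)\ge2f(\kappa)$. In either case $\omega(\tau_0)\ge\sqrt F/(16J^2)$.
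\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Profile & one probe & largest affordable $k$ & optimal ($\err^2$)\\
\midrule
algebraic decay & $M+F$ & $\sqrt\kappa\,(M+F)/q$ & $(\sqrt\kappa\,M+F)/q$\\
noise floor & $F$ & $\sqrt\kappa\,F/q$ & $\sqrt\kappa\,r^{1/4}F^{3/4}/q$\\
\bottomrule
\end{tabular}
\caption{The bound~\eqref{eq:pslqerr} and the optimal squared error, up to powers of $\log n$.}\label{tab}
\end{table}

Table~\ref{tab} collects the results. For algebraic decay, one probe attains the optimal rate only if $\kappa\asymp q^2$. If $s\ge1/2$, then $F\le M$ and the last two columns agree. If $s<1/2$, they differ by the factor $\min\{\sqrt\kappa,F/M\}$, and for the noise floor they differ by $(F/r)^{1/4}$. Slow decay is the case that the test in~\cite{CT} is meant to detect. In these examples, reallocating the budget within~\eqref{eq:pslq} is not enough to reach the optimal error.

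\section{An algorithm that attains the optimal error}\label{sec:upper}
\subsection{The Nystr\"om preconditioner}
We build the sketch by subspace iteration. The following lemma is a variant of standard bounds~\cite{HMT}.

\begin{lemma}\label{lem:nys}
Let $\Omega=A^J\Omega_0$, with $\Omega_0\in\RR^{n\times q}$ standard Gaussian. Then $0\le\lambda_i(R)\le\lambda_i(A)$ for all $i$, and $\|R\|_2\le8\lambda_q(A)$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
We have $x^T(A-\widehat A)x=\min_{y\in\range\Omega}(x-y)^TA(x-y)$. Together with $\widehat P\succeq I$, this gives the first claim. Work in an eigenbasis of $A$ and split $\Omega_0$ into its first $q$ rows $\Omega_1$ and the remaining rows $\Omega_2$. With probability at least $0.99$ we have $\|\Omega_2\Omega_1^{-1}\|_2\le Cn$. Let $x$ be a unit vector and let $x'$ be its component on the eigenvalues above $2\lambda_q(A)$. The range of $\Omega$ contains a vector $y=x'+e$, where $e$ vanishes in the first $q$ coordinates and $\|e\|\le Cn2^{-J}\le1$. Then $x-y$ has norm at most $2$ and is supported on eigenvalues at most $2\lambda_q(A)$.
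\end{proof}

\subsection{Approximations of the logarithm at each scale}
Let $\mathcal P_\tau$ be the set of polynomials of degree less than $J$ that are bounded by $n^3$ on $[0,\tau]$. Replacing $f$ near the origin by such a polynomial lowers the degree needed on the whole spectrum.

\begin{lemma}\label{lem:smooth}
Let $1\le\tau\le K\le16n^2$. For each $p\in\mathcal P_\tau$ there is a polynomial $h_{\tau,p}$ of degree at most $CJ^2\sqrt{K/\tau}$, depending affinely on $p$, such that
\[
|f-h_{\tau,p}|\le|f-p|\,\mathbf 1_{[0,\tau]}+\mathrm{negl}\qquad\text{on }[0,K].
\]
There is also a polynomial $h_{1/2}$ of degree at most $CJ^2\sqrt K$ with $|f-h_{1/2}|\le\mathrm{negl}$ on $[0,K]$.
\end{lemma}
\begin{proof}
Let $\chi(x):=1/(1+(8x/\tau)^J)$ and $h:=(1-\chi)f+\chi p$, so that $f-h=\chi(f-p)$. For $x\ge\tau$, Chebyshev's growth bound gives $|p(x)|\le n^3(4x/\tau)^J$. Hence $h$ satisfies the required inequality, and it remains to approximate $h$.

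Put $\epsilon:=\sqrt{\tau/K}/(20J)$ and consider the Bernstein ellipse $\{K\sin^2w:|\mathrm{Im}\,w|\le\epsilon\}$ of $[0,K]$. Its points satisfy $|\mathrm{Im}\sqrt z|\le\sqrt\tau/(16J)$. Therefore $\mathrm{Re}\,z\ge-\tau/(16J)^2$, and either $|z|\le\tau/16$ or $|\arg z^J|\le\pi/4$. It follows that $|\chi(z)|\le2\max\{1,8|z|/\tau\}^{-J}$. Since $|p(z)|\le n^3(3+4|z|/\tau)^J$, we get $|\chi p|\le2n^34^J$ on the ellipse.

With $\tau_1:=\max\{1,\tau/16\}$, the other term is
\[
(1-\chi(x))f(x)=(1-\chi(x))\log(\tau_1+x)-\chi(x)\Big(\frac8\tau\Big)^J\int_1^{\tau_1}\frac{x^J}{x+t}\,dt .
\]
Replace $x^J$ in the integral by $x^J-(-t)^J$. This changes the value on $[0,K]$ by at most $2^{-J}\log\tau_1$ and makes the integrand a polynomial in $x$. The modified $h$ is analytic on the ellipse and bounded there by $n^C4^J$. Its Chebyshev series truncated at degree $d$ has error at most $n^C4^Je^{-2\epsilon d}/\epsilon$~\cite[Theorem 8.2]{Tref}. We take $d=\lceil2J/\epsilon\rceil$. For $h_{1/2}$, apply the same bound to $f$ on the ellipse with $\tau=1$.
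\end{proof}

\subsection{The algorithm and its analysis}
Algorithm~\ref{alg} chooses the polynomial $p$ at each scale by a small least squares problem on pilot vectors. This step takes the place of a test for the type of decay.

\begin{algorithm}[ht]
\caption{Preconditioned multilevel log-determinant estimator}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} matvec access to an SPSD matrix $A\in\RR^{n\times n}$; an integer $q\le n$.
\Statex \textbf{Output:} an estimate of $\log\det(A+I)$.
\State Build $\widehat P$ as in Lemma~\ref{lem:nys} and compute $t_0:=\log\det\widehat P$.
\State Run $J$ steps of the power method on $R$ from a Gaussian vector. Let $K$ be twice the final Rayleigh quotient. If $K>16q^2$, return $t_0$.
\State If $K<16$, return $t_0+\GH(h,J^3q)$, where $h$ is a polynomial of degree at most $CJ$ with $|f-h|\le2^{-J}f$ on $[0,16]$.
\State Draw $J^4$ Gaussian vectors $g_i$ and build their Krylov spaces for $R$ to depth $CJ^2\sqrt K$.
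\For{$\tau=1,2,4,\dots,\bar\tau$, the powers of two not exceeding $K/16$,}
\State Set $h_\tau:=h_{\tau,p}$, where $p\in\mathcal P_\tau$ minimizes $\sum_i\|(h_{1/2}-h_{\tau,p})(R)g_i\|^2$.
\EndFor
\State With new, independent probes for each term, return
\[
t_0+\GH(h_{\bar\tau},J^3q)+\sum_\tau\GH\big(h_{\tau/2}-h_\tau,\ \lceil J^3q\sqrt{\tau/K}\,\rceil\big).
\]
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
After line~2 we have $\sqrt K\le4q$. Line~4 costs $CJ^6q$ matvecs. Line~7 has at most $J$ terms, each of cost $CJ^5q$, and the other lines cost less.

With probability at least $0.98$, the conclusion of Lemma~\ref{lem:nys} holds and $\|R\|_2\le K\le2\|R\|_2$; see~\cite{KW} for the power method. Assume this, so that $K\le16\kappa$. Since $N(x)\ge i$ for $x\le\lambda_i$,
\[
\|f(R)\|_F^2\le64\sum_if(\min\{\lambda_i,\kappa\})^2\le64\sum_i\frac{\omega_*^2}i\le64J\omega_*^2 .
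\]
If $K<16$, the polynomial in line~3 exists because $f(x)/x$ is analytic and positive on $[0,16]$. By~\eqref{eq:split} and~\eqref{eq:basic}, the output has bias at most $8n2^{-J}\err$ and variance at most $C\err^2/J^2$.

Now let $K\ge16$. Then $\kappa\ge1$, $\err\ge\log2$, and every level satisfies $\tau\le\kappa$. The polynomial $p$ that attains $\omega(\tau)$ is bounded on $[0,\tau]$ by $(1+\sqrt n)f(n^2)\le n^3$, so it lies in $\mathcal P_\tau$. Summing over the eigenvalues as above, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:level}
\|(h_{1/2}-h_{\tau,p})(R)\|_F^2\le CJ\omega(\tau)^2+\mathrm{negl}.
\end{equation}
The matrices in line~6 lie in a space of functions of $R$ of dimension at most $J+1$. Let $M_a$ be a Frobenius orthonormal basis of this space. Each number $J^{-4}\sum_ig_i^TM_aM_bg_i$ has mean $\delta_{ab}$ and variance at most $2J^{-4}$. By Markov's inequality, with probability at least $0.99$ the matrix of these numbers is within $1/2$ of the identity at every level. Then~\eqref{eq:level} also holds for the computed $h_\tau$, with $3C$ in place of $C$.

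The sum in line~7 telescopes to an unbiased estimate of $\trace h_{1/2}(R)$, so the bias is negligible. The variance is at most
\[
\frac{CJ}{J^3q}\Big(\omega_*^2+\sum_\tau\sqrt{K/\tau}\;\omega(\tau)^2\Big)+\mathrm{negl}\le\frac{C\err^2}J .
\]
In both cases Chebyshev's inequality concludes the proof.
\end{proof}

\section{A lower bound for all adaptive algorithms}\label{sec:lower}
Throughout this section $1\le m\le q/J^{15}$. We call an event \emph{likely} if it has probability at least $1-10^{-5}$. We write $\cW(\nu)$ for the law of $G^TG$, where $G\in\RR^{\nu\times m}$ is standard Gaussian, and $\psi$ for the digamma function. Standard facts on Wishart and matrix beta distributions can be found in~\cite{Muir}. We use without comment that the singular values of a Gaussian $\nu\times\nu'$ matrix, $\nu\ge\nu'$, are within $\sqrt{\nu'}+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$~\cite{DS}.

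We will compare two matrices whose multiplicities differ at a few points of $[0,\tau]$, in a way that polynomials of degree less than $J$ cannot detect. Both contain the same random block $B$, for which no algorithm can find more than about $m\sqrt{\tau/\kappa}$ Ritz values of order $\tau$. We show that this number limits the number of probes that can see the difference.

\subsection{Reduction to Gram matrices}
A \emph{Gram procedure} acts on a symmetric matrix $A_0$ as follows. It draws a standard Gaussian $Y_0\in\RR^{n\times m}$ and forms
\[
Y_t=[\,Y_{t-1},\ A_0Y_{t-1}c_t\,],\qquad t=1,\dots,m.
\]
The vector $c_t\in\RR^{m+t-1}$ depends only on $Y_{t-1}^TY_{t-1}$ and on private randomness. The vectors $c_1,\dots,c_m$, padded with zeros, are linearly independent. The output depends only on $\Gamma:=Y_m^TY_m$ and on the private randomness. The next lemma adapts the reduction of~\cite{Chewi}, keeping only the inner products that the algorithm uses.

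\begin{lemma}\label{lem:gram}
For every algorithm with $m$ matvecs there is a Gram procedure whose output on any $A_0$ has the law of the algorithm's output on $OA_0O^T$, where $O$ is Haar orthogonal.
\end{lemma}
\begin{proof}
We may assume that the algorithm makes exactly $m$ linearly independent queries. We reveal $O$ gradually. Let $S$ be the span of the queries and answers so far, and let $S'=O^TS$. Given $O^T|_S$, the map $O^T|_{S^\perp}$ is a uniformly distributed isometry onto $S'^\perp$. If the $t$-th query has a component in $S^\perp$, the image of its direction is therefore uniform on the unit sphere of $S'^\perp$. We realize this image by projecting and normalizing the $t$-th column of $Y_0$, which has not been used yet, and we enlarge $S$ and $S'$. The query then has image $Y_{t-1}c_t$ for some $c_t$. If $A_0Y_{t-1}c_t$ has a component in $S'^\perp$, we assign to its direction a uniform unit vector of $S^\perp$, drawn privately. This determines the answer. All coefficients used are functions of the available inner products.
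\end{proof}

We extend the rule for choosing $c_t$ to all symmetric data, keeping the $c_t$ independent. Define matrix polynomials by
\[
P_0(z)=I_m,\qquad P_t(z)=[\,P_{t-1}(z),\ zP_{t-1}(z)c_t\,],\qquad P:=P_m .
\]
A diagonal block $xI_\nu$ of $A_0$ contributes $P(x)^TWP(x)$ to $\Gamma$, where $W\sim\cW(\nu)$ is the Gram matrix of the corresponding rows of $Y_0$. The contribution of any symmetric block lies in the space
\[
\cS:=\{\Gamma'=\Gamma'^T:\ c_s^T\Gamma'e_{m+t}=c_t^T\Gamma'e_{m+s}\text{ for all }s,t\},
\]
and so does $P(x)^TWP(x)$ for every symmetric $W$.

\begin{lemma}\label{lem:easy}
Theorem~\ref{th:main}(b) holds if $\err=\omega_*/\sqrt q$.
\end{lemma}
\begin{proof}
Let $x$ attain $\omega_*$, and put $\nu=\lfloor N(x)/2\rfloor$ and $\Delta=\lceil3\sqrt{N(x)/q}\,\rceil$. Consider the two diagonal matrices with $\nu$ and $\nu+\Delta$ eigenvalues equal to $x$, and all others zero. Their rotations belong to $\cA(\lambda)$, and their regularized log-determinants differ by at least $3\err$. The symmetrized Kullback--Leibler divergence between $\cW(\nu)$ and $\cW(\nu+\Delta)$ is
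\[
\frac\Delta2\sum_{i=0}^{m-1}\Big[\psi\Big(\frac{\nu+\Delta-i}2\Big)-\psi\Big(\frac{\nu-i}2\Big)\Big]\le\frac{Cm\Delta^2}\nu\le\frac{Cm}q ,
\]
and the same bound holds for the zero block. By Pinsker's inequality, the two outputs of a Gram procedure have total variation distance less than $1/3$. They cannot both be accurate with probability $2/3$.
\end{proof}

\subsection{A block whose small Ritz values are hard to find}
Fix $\tau\in[1,\kappa]$ and set
\[
b:=\lfloor q/4\rfloor,\qquad k_\tau:=Jm\sqrt{\tau/\kappa}.
\]
Let $B\succ0$ be a random $d\times d$ matrix with density proportional to
\begin{equation}\label{eq:kummer}\tag{Kummer}
\pi(B):=\det(\tau I+B)^{-b}\exp(-10b\trace B/\kappa).
\end{equation}
Suppose that $B$ is a diagonal block of $A_0$, independent of the other blocks. Its rows of $Y_m$ form a matrix $Y=[G,BV]$, where $G\in\RR^{d\times m}$ is Gaussian and $V=[v_1,\dots,v_m]$ with $v_t=Yc_t$. Its contribution to $\Gamma$ is $\Gamma_B:=Y^TY$. Let $U=[u_1,\dots,u_m]$ be obtained from $V$ by Gram--Schmidt, and put $\cV:=\range V$ and $H:=U^TBU$.

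Condition on all randomness other than $B$. Let $z_t$ be the projection of $Bu_t$ onto $\{u_1,\dots,u_{t-1}\}^\perp$. Then $u_t$ is a function of $z_1,\dots,z_{t-1}$. Write
\[
B=\widehat B+S,\qquad\widehat B:=BUH^{-1}U^TB,
\]
where $S$ is a positive definite form on $\cV^\perp$. By Fubini's theorem and the rotation invariance of Lebesgue measure,
\begin{equation}\label{eq:leb}
dB=\mathrm{const}\cdot dz_1\cdots dz_m\,dS .
\end{equation}
In particular, for $d\ge2m$ the columns of $Y$ are almost surely independent, by induction on $t$.

\begin{lemma}\label{lem:kummer}
There is a dimension $d\in[b,2b]$, not depending on the procedure, for which the following event is likely.
\begin{itemize}
\item[(i)] $n^{-3}I\preceq B\preceq\kappa I$ and $\|G\|_2\le2\sqrt b$.
\item[(ii)] $\|\beta\|\le\|G\beta\|\le5\|\Pi G\beta\|$ for all $\beta\in\RR^m$, where $\Pi$ is the spectral projector of $B$ for $[0,16\tau]$.
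\item[(iii)] $\log\det(I+\tau H^{-1})\le Ck_\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
In this proof we divide $B$ by $\tau$ and put $\alpha:=10b\tau/\kappa$. The eigenvalues $0<x_1<\dots<x_d$ have density proportional to
\begin{equation}\label{eq:eig}
\prod_{i<j}(x_j-x_i)_+\prod_i(1+x_i)^{-b}e^{-\alpha x_i}.
\end{equation}
Each factor is log-supermodular. For such densities, increasing functions are positively correlated~\cite{KR}. Consequently,
\begin{equation}\label{eq:fkg}
\text{multiplying such a density by a nonincreasing function makes $(x_i)$ stochastically smaller.}
\end{equation}
Let $\Psi_d:=\EE\log\det(I+B^{-1})$ in dimension $d$, with $b$ and $\alpha$ fixed.

\emph{Step 1: the Ritz values.} Let $B_{21}=B_{12}^T$ be the off-diagonal block of $B$ with respect to $\cV\oplus\cV^\perp$, and let
\[
Z:=I+B_{21}\big(H^{-1}-(I+H)^{-1}\big)B_{12}\succeq I .
\]
Then $\det B=\det H\det S$ and $\det(I+B)=\det(I+H)\det(Z+S)$. With $S':=Z^{-1/2}SZ^{-1/2}$, this gives
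\[
\det(I+B^{-1})=\det(I+H^{-1})\det(I+S'^{-1}).
\]
By~\eqref{eq:leb}, the density of $S'$ given $z_1,\dots,z_m$ is proportional to $\det(I+S')^{-b}e^{-\alpha\trace(ZS')}$. Its eigenvalue density is~\eqref{eq:eig} in dimension $d-m$, multiplied by the Haar average of $\exp(-\alpha\trace((Z-I)O\,\mathrm{diag}(x)\,O^T))$. This factor is nonincreasing, so~\eqref{eq:fkg} yields
\begin{equation}\label{eq:increment}
\EE\log\det(I+H^{-1})\le\Psi_d-\Psi_{d-m}.
\end{equation}

\emph{Step 2: an upper bound on $\Psi_d$.} For $t>0$ let $\phi(t):=\EE\sum_it/(x_i+t)$ and $g(x):=tx/(x+t)$. Since $g(0)=0$, integration by parts gives
\[
\EE\Big[\sum_ig'(x_i)+\sum_{i<j}\frac{g(x_i)-g(x_j)}{x_i-x_j}\Big]=\EE\sum_ig(x_i)\Big(\frac b{1+x_i}+\alpha\Big).
\]
The bracket is at least $\frac12(\sum_it/(x_i+t))^2$. Using Jensen's inequality and $g\le t$, and setting $\gamma:=\sqrt{2\alpha d}$, we obtain
\begin{equation}\label{eq:loop}
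\tfrac12\phi(t)^2\le\frac{bt}{t-1}\big(\phi(t)-\phi(1)\big)+\tfrac12\gamma^2t,\qquad t\ne1 .
\end{equation}
For $t>1$, completing the square gives $\phi(1)\le\frac b2+\frac b{2(t-1)}+\frac{\gamma^2(t-1)}{2b}$. The choice $t=1+b/\gamma$ shows that $\phi(1)\le b/2+\gamma$. Insert this into~\eqref{eq:loop} for $t<1$ and solve the quadratic inequality. The result is
\begin{equation}\label{eq:phi}
\phi(t)\le\frac{b\sqrt t}{1+\sqrt t}+\gamma\sqrt t,\qquad\text{hence}\qquad\Psi_d=\int_0^1\phi(t)\frac{dt}t\le2b\log2+2\gamma .
\end{equation}

\emph{Step 3: a lower bound on $\Psi_{b-1}$.} For $d=b-1$ and $\alpha=0$, \eqref{eq:eig} is the eigenvalue density of $W_2^{-1}W_1$, where $W_1,W_2$ are independent Wishart matrices of size $b-1$ with $b$ degrees of freedom. Use~\eqref{eq:fkg} and the fact that $\psi-\log$ is increasing:
\[
\Psi_{b-1}\ge\EE\log\frac{\det(W_1+W_2)}{\det W_1}=\sum_{i=0}^{b-2}\Big[\psi\Big(\frac{2b-i}2\Big)-\psi\Big(\frac{b-i}2\Big)\Big]\ge\log\frac{(2b)!}{b!\,(b+1)!}\ge\log\frac{4^b}{(2b+1)^2}.
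\]

\emph{Step 4: choice of $d$.} Consider the dimensions $d=b-1+im$ with $1\le i\le\lfloor b/m\rfloor$. For all of them $\gamma\le7b\sqrt{\tau/\kappa}$. The increments in~\eqref{eq:increment} telescope, and the terms $2b\log2$ from Steps 2 and 3 cancel. So one of these dimensions satisfies
\[
\Psi_d-\Psi_{d-m}\le\frac{2m}b\Big(14b\sqrt{\tau/\kappa}+2\log(2b+1)\Big)\le Ck_\tau ,
\]
where we used $1/q\le\sqrt{\tau/\kappa}$. Markov's inequality gives (iii).

\emph{Step 5: the remaining properties.} By~\eqref{eq:fkg}, the eigenvalues are stochastically smaller than those of $(2\alpha)^{-1}$ times a Wishart matrix with $d+1$ degrees of freedom. Hence $x_d\le10b/\alpha=\kappa/\tau$ except with probability $2e^{-b/C}$. By~\eqref{eq:phi}, the probability that $x_1\le n^{-3}$ is at most $2\phi(n^{-3})\le4n^{-1/2}$. Together with the Gaussian bound on $G$, this gives (i).

Given $x_b,\dots,x_d$, the density of $x_1,\dots,x_{b-1}$ is that of Step 3 times a nonincreasing function. Except with probability $4e^{-b/C}$, we have $W_1\preceq16W_2$ on the span of the first $\lfloor b/4\rfloor$ coordinate vectors. By the min-max principle and~\eqref{eq:fkg}, $\Pi$ has rank at least $\lfloor b/4\rfloor$ with at least the same probability. Since $G$ is independent of $B$, the smallest singular value of $\Pi G$ is then at least $0.4\sqrt b$, again with exponentially small probability of failure. This gives (ii).
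\end{proof}

The block $B$ also hides negligible changes of $\Gamma$. To state this, we reveal two more observations at the end of the procedure. The first is the empirical covariance $\widetilde\Gamma$ of $b$ independent samples from $\mathcal N(0,\Gamma_B)$. The second is $\xi:=\log\det(I+B)+\xi_0$, where $\xi_0$ is independent with density $e^{-|t|}/2$. We call $T:=(\Gamma,\widetilde\Gamma,\xi)$ the \emph{record}.

\begin{lemma}\label{lem:density}
Fix the private randomness. Suppose that $\Gamma=\Gamma_B+\sum_xP(x)^TW_xP(x)$ for fixed symmetric matrices $W_x$. Then $T$ has density $\cL_T\big(\Gamma-\sum_xP(x)^TW_xP(x)\big)$, where neither the reference measure nor the function $\cL_T:\cS\to[0,\infty)$ depends on the $W_x$. Moreover, if Lemma~\ref{lem:kummer}(i) holds, $\widetilde\Gamma\preceq2\Gamma_B$, and $\Xi\in\cS$ is such that $\|\Gamma_B^{-1/2}\Xi\Gamma_B^{-1/2}\|_F$ is negligible, then
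\[
\cL_T(\Gamma_B+\Xi)\ge(1-\mathrm{negl})\,\cL_T(\Gamma_B).
\]
\end{lemma}
\begin{proof}
The reference measure is Lebesgue measure on the leading $m\times m$ block of $\Gamma$, then on each new column subject to the constraints defining $\cS$, and then on $\widetilde\Gamma$ and $\xi$. Each new column of $\Gamma$ is that of $\Gamma_B$ plus a vector determined by the earlier columns. It therefore suffices to change variables in~\eqref{eq:leb} from $z_t$ to the new column of $\Gamma_B$.

Let $a_t$ and $b_t$ be the Gram determinants of the first $m+t$ columns of $Y$ and of $v_1,\dots,v_t$, with $b_0=1$. The projection of $Bv_t$ onto $\{v_1,\dots,v_{t-1}\}^\perp$ is $(b_t/b_{t-1})^{1/2}z_t$ plus a known vector. This contributes the factor $(b_t/b_{t-1})^{-(d-t+1)/2}$. The part of this projection in the span of the earlier columns of $Y$ is parametrized by the $m$ free inner products. This contributes $(b_{t-1}/a_{t-1})^{1/2}$ times a function of $c_1,\dots,c_{t-1}$. Polar coordinates for the remaining part contribute $(a_t/a_{t-1})^{(d-m-t-1)/2}$. The angles integrate out by rotation invariance. Multiplying by the Wishart density of $G^TG$, the factors telescope. Up to a factor depending only on $T$,
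\[
\cL_T(\Gamma_B)=\frac{\det(\Gamma_B)^{(d-2m-1-b)/2}}{\det(V^TV)^{(d-m+1)/2}}\,
e^{-\frac12\|G\|_F^2-\frac b2\trace(\Gamma_B^{-1}\widetilde\Gamma)}
\int_{S\succ0}\pi(\widehat B+S)\,e^{-|\xi-\log\det(I+\widehat B+S)|}\,dS .
\]
Here $G$, $V$ and $\widehat B$ are computed from any $Y$ with Gram matrix $\Gamma_B$, and $\cL_T=0$ unless $\Gamma_B\succ0$ and $H\succ0$.

A negligible relative change of $\Gamma_B$ changes the logarithm of each factor in front of the integral negligibly. For the integral, realize $\Gamma_B+\Xi$ as the Gram matrix of $MY$, where $\|M-I\|_2$ is negligible and $M\cV=\cV$. A Cholesky factor in an orthonormal basis beginning with $U$ has these properties. Then $\widehat B$ is replaced by $MBU(U^TM^TMBU)^{-1}U^TBM^T$. The middle matrix is symmetric because $\Xi\in\cS$. Since $n^{-3}I\preceq B\preceq n^2I$, it is positive definite and $\widehat B$ changes negligibly. The domain of $S$ is unchanged, and the logarithm of the integrand is $n^C$-Lipschitz in $\widehat B$, uniformly in $S$.
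\end{proof}

\subsection{From Ritz values to the number of useful probes}
For a symmetric $\Theta\in\RR^{2m\times2m}$, put
\[
Q(z):=P(z)\Theta P(z)^T,\qquad|\Theta|_B:=\|\Gamma_B^{1/2}\Theta\Gamma_B^{1/2}\|_F=\|Y\Theta Y^T\|_F .
\]
Thus $\langle\Theta,P(x)^TWP(x)\rangle=\langle Q(x),W\rangle$ in the trace inner product. We say that a signed measure $\nu$ is \emph{balanced} if it annihilates all polynomials of degree less than $J$. Its total variation is $\|\nu\|$.

\begin{lemma}\label{lem:rank}
Assume the event of Lemma~\ref{lem:kummer}. Let $\tau'\ge\tau$, and let $\nu$ be balanced and supported on at most $2J$ points of $[0,\tau']$. Then, for every $\Theta$,
\[
\Big\|\int Q\,d\nu\Big\|_*\le C\sqrt{Jk_\tau\,\tau'/\tau}\;\Big\|\int Q\,d\nu\Big\|_F+\mathrm{negl}\cdot\|\nu\|\,|\Theta|_B .
\]
\end{lemma}
\begin{proof}
Put $\rho:=16\tau'$. Let $\cV_+\subseteq\cV$ be spanned by the Ritz vectors whose Ritz values are at least $10^4\rho$. By (iii), its codimension in $\cV$ is $r\le Ck_\tau\tau'/\tau$. The map $\Phi_z:=P(z)Y^\dagger$ satisfies
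\[
\Phi_zG=I,\qquad\Phi_z(B-zI)v=0\quad\text{for }v\in\cV,
\]
and $\range Y=\range G\oplus(B-zI)\cV$ for every real $z$. We construct a bounded analytic map with the same two properties on $\cV_+$.

Let $|w|_\rho:=\|(B+\rho I)^{-1/2}w\|$. Consider $w=G\beta+(B+\rho I)v$ with $v\in\cV_+$, and put $e:=|(B+\rho I)v|_\rho\ge100\sqrt\rho\,\|v\|$. Since $B+\rho I\preceq2\rho I$ on the range of $\Pi$, property (ii) gives
\[
\|G\beta\|\le5\big(\sqrt{2\rho}\,|w|_\rho+2\rho\|v\|\big)\le\sqrt\rho\,\big(5\sqrt2\,|w|_\rho+e/10\big).
\]
Also $e\le|w|_\rho+\rho^{-1/2}\|G\beta\|$. Hence $e\le9|w|_\rho$, and so
\[
\|\beta\|\le8\sqrt\rho\,|w|_\rho,\qquad|v|_\rho\le\frac{0.09}\rho\,|w|_\rho .
\]
Extend the linear maps $L_1:w\mapsto\beta$ and $L_2:w\mapsto v$ to $\RR^d$ by orthogonal projection in $|\cdot|_\rho$, which preserves these bounds. Define
\[
\widetilde\Phi_z:=L_1\big(I-(z+\rho)L_2\big)^{-1}.
\]
By the Neumann series, this map is analytic for $|z|\le\rho$, with $\|\widetilde\Phi_z\|_2\le8/0.82\le10$. We have $\widetilde\Phi_zG=I$. For $v\in\cV_+$ we have $(B-zI)v=(I-(z+\rho)L_2)(B+\rho I)v$, and therefore $\widetilde\Phi_z(B-zI)v=0$. It follows that $(\Phi_z-\widetilde\Phi_z)Y$ has rank at most $r$ for real $z$.

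Let $\widetilde Q(z):=\widetilde\Phi_zY\Theta Y^T\widetilde\Phi_z^T$. Then $\int(Q-\widetilde Q)\,d\nu$ has rank at most $4Jr$. Since $\nu$ is balanced, Cauchy's estimate for the Taylor remainder gives $\|\int\widetilde Q\,d\nu\|_2\le200\cdot2^{-J}\|\nu\|\,|\Theta|_B$. This bounds all singular values of $\int Q\,d\nu$ after the first $4Jr$. Apply the Cauchy--Schwarz inequality to the first $4Jr$.
\end{proof}

Let $\tau_s:=\min\{2^s\tau,\kappa\}$ for $s=0,\dots,\bar s$, where $\bar s$ is the first index with $\tau_{\bar s}=\kappa$. Let $\cX_0$ consist of the point $0$ and the $J$ Chebyshev nodes of each interval $[0,\tau_s]$.

\begin{lemma}\label{lem:diff}
Assume the event of Lemma~\ref{lem:kummer}. For every $x\in[0,\tau]$ and every $\Theta$,
\[
\|Q(x)-Q(0)\|_*\le CJ^{7/2}\sqrt{k_\tau}\max_{y\in\cX_0\cup\{x\}}\|Q(y)\|_F+\mathrm{negl}\cdot|\Theta|_B .
\]
\end{lemma}
\begin{proof}
Let $\mu_s$ be the signed measure on the Chebyshev nodes of $[0,\tau_s]$ that agrees with $\mu_{-1}:=\delta_x-\delta_0$ on polynomials of degree less than $J$. The Lebesgue constant of these nodes is at most $J$, so Markov's inequality for polynomials gives $\|\mu_s\|\le2J^3\tau/\tau_s$. Write $\mu_{-1}=\sum_{s=0}^{\bar s}(\mu_{s-1}-\mu_s)+\mu_{\bar s}$. Each difference is balanced. By Lemma~\ref{lem:rank} with $\tau'=\tau_s$, it contributes $CJ^{7/2}\sqrt{k_\tau\tau/\tau_s}$ times the maximum, plus a negligible multiple of $|\Theta|_B$. These bounds decay geometrically in $s$. For the last term use $\|\cdot\|_*\le\sqrt m\,\|\cdot\|_F$ and $\sqrt m\,\tau/\kappa\le\sqrt{k_\tau}$.
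\end{proof}

\subsection{Changing the multiplicities}
The next lemma shows that changing a multiplicity by $\Delta$ moves the corresponding Gram matrix by approximately $\Delta I$.

\begin{lemma}\label{lem:couple}
Let $n_x\ge J^{12}m$ and $\Delta_x$ be finitely many integers with $\sum_x\Delta_x=0$ and $\zeta:=\sum_x|\Delta_x|/\sqrt{n_x}\le J^3$. A family of independent $F_x\sim\cW(n_x)$ can be coupled with a family of independent $F'_x\sim\cW(n_x+\Delta_x)$ so that $\sum_xF_x=\sum_xF'_x$ and it is likely that
\[
\|F'_x-F_x-\Delta_xI\|_2\le C\sqrt m\,\zeta\qquad\text{for all }x .
\]
\end{lemma}
\begin{proof}
Write $W_x\sim\cW(n_x)$ in Bartlett form $(D+L)(D+L)^T$. Here $L$ is strictly lower triangular Gaussian, $D$ is diagonal, and $D_{ii}^2\sim\chi^2_{\nu_i}$ with $\nu_i=n_x-i+1$. Define $W'_x$ in the same way, with $D'^2_{ii}:=(1+\Delta_x/\nu_i)D_{ii}^2$. Then
\[
W'_x-W_x=\Delta_x\,\mathrm{diag}(D_{ii}^2/\nu_i)+(D'-D)L^T+L(D'-D),
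\]
so $\EE\|W'_x-W_x-\Delta_xI\|_2\le C|\Delta_x|\sqrt{m/n_x}$. Two gamma laws with equal means and shapes $s\le s'$ have symmetrized Kullback--Leibler divergence $(s'-s)\int_s^{s'}(\psi'(t)-1/t)\,dt\le(s'-s)^2/s^2$. Compare each $D'^2_{ii}$ with $\chi^2_{\nu_i+\Delta_x}$. The total divergence is at most $Cm\sum_x\Delta_x^2/n_x^2\le CJ^{-6}$. After a modification on an event of probability $CJ^{-3}$, the $W'_x$ are therefore independent with laws $\cW(n_x+\Delta_x)$.

Let $S=\sum_xW_x$, $S'=\sum_xW'_x$ and $\nu=\sum_xn_x$, and draw $S''\sim\cW(\nu)$ independently. Put
\[
M:=S''^{1/2}S^{-1/2},\quad M':=S''^{1/2}S'^{-1/2},\quad F_x:=MW_xM^T,\quad F'_x:=M'W'_xM'^T .
\]
The two polar factors of a Gaussian matrix are independent, so both families have the required laws. Both sum to $S''$. It is likely that $\sum_x\|W'_x-W_x-\Delta_xI\|_2\le C\sqrt m\,\zeta$ and that $S,S',S''$ are within $C\sqrt{m\nu}$ of $\nu I$. In that case $\|S'-S\|_2\le C\sqrt m\,\zeta$, and so
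\[
\|M'-M\|_2\le C\sqrt m\,\zeta/\nu,\qquad\|MM^T-I\|_2\le C\sqrt{m/\nu},\qquad\|W'_x\|_2\le2\nu .
\]
Insert these into $F'_x-F_x=M(W'_x-W_x)M^T+(M'W'_xM'^T-MW'_xM^T)$.
\end{proof}

\subsection{Proof of the lower bound}
We now combine these lemmas.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By Lemma~\ref{lem:easy}, we may assume that $(\kappa/\tau)^{1/4}\omega(\tau)\ge\sqrt q\,\err/2$ for some $\tau\in[1,\kappa]$.

\emph{Step 1: the two matrices.} By duality for best uniform approximation and Carath\'eodory's theorem, there is a balanced measure $\sigma$ on a set $\Sigma\subset[0,\tau]$ of at most $J+2$ points such that
\[
\sum_x\frac{|\sigma_x|}{\sqrt{N(x)}}\le1,\qquad\int f\,d\sigma\ge\frac{\omega(\tau)}2 .
\]
Put $a:=8J(\kappa/\tau)^{1/4}q^{-1/2}$, so that $8Jq^{-1/2}\le a\le8J$. Choose integers $\Delta_x$, $x\in\Sigma$, with $\sum_x\Delta_x=0$ and $|\Delta_x-a\sigma_x|\le1$. The set $\cX:=\cX_0\cup\Sigma$ has at most $J^2$ points. For $x\in\cX$ let
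\[
n_x:=\lfloor N(x)/(8J^2)\rfloor\ge N(x)/(9J^2)\ge J^{12}m .
\]
For $\theta\in\{0,1\}$, let $A_\theta$ be the block diagonal matrix made of
\begin{itemize}
\item the block $B$ of Lemma~\ref{lem:kummer};
\item a \emph{noise block} $xI$ of size $n_x$ for each $x\in\cX$;
\item a \emph{signal block} $xI$ of size $n_x+\theta\Delta_x$ for each $x\in\Sigma$;
\item a zero block that brings the size to $n$.
\end{itemize}
We have $\zeta=\sum_x|\Delta_x|/\sqrt{n_x}\le CJa\le J^3$, and in particular $|\Delta_x|\le n_x$. For $0\le y\le\kappa$, the first three kinds of blocks have at most $q/2+\frac38N(y)\le N(y)$ eigenvalues in $[y,\infty)$. So the blocks fit in dimension $n$, and $A_\theta\in\cA(\lambda)$ whenever $\|B\|_2\le\kappa$.

The number $t_\theta:=\log\det(I+A_\theta)-\log\det(I+B)$ is deterministic. By~\eqref{eq:basic},
\[
t_1-t_0\ge a\,\omega(\tau)/2-(J+2)f(\kappa)\ge(J-2)\err>20\,\err .
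\]
Suppose that an algorithm contradicts (b), and take its Gram procedure from Lemma~\ref{lem:gram}. Since $\err\ge\log2$, its output on $A_\theta$ minus $\xi$ is within $10\,\err$ of $t_\theta$ with probability at least $0.64$. It therefore suffices to show that, for each value of the private randomness, the two laws of the record $T$ have total variation distance at most $0.1$.

\emph{Step 2: reduction to a shift.} Couple the Gram matrices $F_x,F'_x$ of the signal blocks by Lemma~\ref{lem:couple}, and condition on an outcome in its likely event. Then
\begin{equation}\label{eq:shift}
E_x:=F'_x-F_x=a\sigma_xI+Z_x,\qquad\sum_xZ_x=0,\qquad\|Z_x\|_2\le CJa\sqrt m+1\le Ca\sqrt q .
\end{equation}
Set $F_x=E_x=0$ for $x\notin\Sigma$. Condition also on the Gram matrix of the zero block and add it to $F_0$. With $W_x\sim\cW(n_x)$ the Gram matrices of the noise blocks,
\[
\Gamma=\Gamma_B+\sum_{x\in\cX}P(x)^T(W_x+F_x+\theta E_x)P(x).
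\]
This also defines a law of $T$ for $\theta=-1$. Under $\theta=0$, let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:kummer} hold, that $W_x\succeq\frac12n_xI$ for all $x$, and that $\frac12\Gamma_B\preceq\widetilde\Gamma\preceq2\Gamma_B$. It has probability at least $1-10^{-4}$.

\emph{Step 3: the noise blocks can absorb the shift.} Let $|Q|_\cX^2:=\sum_{x\in\cX}n_x\|Q(x)\|_F^2$. Then
\[
\Big\|\int Q\,d\sigma\Big\|_F\le3J|Q|_\cX,\qquad\max_{x\in\cX}\|Q(x)\|_F\le3Jq^{-1/2}|Q|_\cX .
\]
On $\mathcal G$, equation~\eqref{eq:shift} and Lemmas~\ref{lem:rank} and~\ref{lem:diff} give, for every symmetric $\Theta$,
\begin{align*}
\Big|\Big\langle\Theta,\sum_xP(x)^TE_xP(x)\Big\rangle\Big|
&\le a\Big\|\int Q\,d\sigma\Big\|_*+\sum_{x\in\Sigma}\|Z_x\|_2\,\|Q(x)-Q(0)\|_*\\
&\le\epsilon_1|Q|_\cX+\epsilon_2|\Theta|_B .
\end{align*}
Here $\epsilon_1:=CJ^{11/2}a\sqrt{k_\tau}\le CJ^7\sqrt{m/q}\le CJ^{-1/2}$, and $\epsilon_2>0$ is a fixed negligible number. For symmetric matrices $D=(D_x)_{x\in\cX}$, define
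\[
\Xi(D):=\sum_xP(x)^T(E_x-D_x)P(x)\in\cS .
\]
By the Hahn--Banach theorem, a linear functional bounded by a sum of two seminorms is a sum of two functionals, each bounded by one of them. So on $\mathcal G$ there is a $D$ with $\sum_x\|D_x\|_F^2/n_x\le\epsilon_1^2$ and $\|\Gamma_B^{-1/2}\Xi(D)\Gamma_B^{-1/2}\|_F\le\epsilon_2$.

We need a choice that depends only on the record. Let $D=D(T)$ minimize the strictly convex quadratic function
\[
\epsilon_1^{-2}\sum_x\|D_x\|_F^2/n_x+\epsilon_2^{-2}\|\widetilde\Gamma^{-1/2}\Xi(D)\widetilde\Gamma^{-1/2}\|_F^2 ,
\]
and write $\Xi=\Xi(D)$. On $\mathcal G$ the minimum is at most $5$, and hence
\begin{equation}\label{eq:D}
\sum_x\|D_x\|_F^2/n_x\le5\epsilon_1^2,\qquad\|\Gamma_B^{-1/2}\Xi\Gamma_B^{-1/2}\|_F\le5\epsilon_2 .
\end{equation}

\emph{Step 4: comparison of the laws.} Let $w_x$ be the density of $\cW(n_x)$. Use Lemma~\ref{lem:density} and, for fixed $T$, translate each integration variable by $-\theta D_x$. The density of the record becomes
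\[
p_\theta(T)=\int\prod_xw_x(W_x-\theta D_x)\;\cL_T(\Gamma_B-\theta\Xi)\,dW,\qquad
\Gamma_B=\Gamma-\sum_xP(x)^T(W_x+F_x)P(x).
\]
Let $r_\pm$ be the ratio of the integrand for $\theta=\pm1$ to the integrand for $\theta=0$. By the Cauchy--Schwarz inequality, $\int\sqrt{p_0p_{\pm1}}\ge\EE_0\sqrt{r_\pm}$, where $\EE_0$ is the expectation under $\theta=0$. In the product $r_+r_-$ the first-order terms cancel. Indeed, on $\mathcal G$,
\[
\frac{w_x(W_x+D_x)\,w_x(W_x-D_x)}{w_x(W_x)^2}
=\det\big(I-(W_x^{-1/2}D_xW_x^{-1/2})^2\big)^{(n_x-m-1)/2}\ge e^{-4\|D_x\|_F^2/n_x}.
\]
By~\eqref{eq:D} and Lemma~\ref{lem:density}, $r_+r_-\ge e^{-20\epsilon_1^2}(1-\mathrm{negl})\ge1-10^{-4}$ on $\mathcal G$. Since $\int\sqrt{p_0p_{-1}}\le1$,
\[
\int\sqrt{p_0p_1}\ge\EE_0\big(\sqrt{r_+}+\sqrt{r_-}\big)-1\ge2\,\EE_0(r_+r_-)^{1/4}-1\ge1-4\cdot10^{-4}.
\]
The total variation distance between $p_0$ and $p_1$ is therefore at most $\sqrt{8\cdot10^{-4}}<0.03$. Removing the conditioning of Step 2 adds at most $10^{-5}$. This is the bound required in Step 1.
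\end{proof}

\section{Conclusions}
For every decay profile with $0<\lambda_q\le q^2$, the formula~\eqref{eq:opt} gives the smallest worst-case error with which the regularized log-determinant can be estimated, up to powers of $\log n$ in the number of matvecs. A Nystr\"om preconditioner followed by probes of several depths attains this error without knowing the profile, and no other adaptive use of the matvecs does better.

The result has three limitations. We have not optimized the logarithmic factors, and they matter for geometric decay, where the good performance of one probe reported in~\cite{CT} comes from saving a constant fraction of the budget. We do not treat budgets with $\lambda_q>q^2$, where the bias of an unconverged Lanczos run must enter the formula. Finally, optimality is over the class $\cA(\lambda)$, so a particular matrix with clustered eigenvalues may be easier than its decay suggests.

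\end{document}
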